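# Computing the Critical Width of Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training sample splits the weight space of a two-layer ReLU network into activation regions. A region contains no local minimum of positive error, whatever the targets, exactly when the Jacobian of the network has full rank on it. The width needed for this to hold in most nonempty regions had been bounded only for inputs of dimension one or of dimension comparable to the sample size. This paper determines it in every dimension. For any generic sample of $n$ points in $\mathbb R^h$, a width of $\max\{n/(h+1),\,O((1+n/h^2)\log n)\}$ suffices, and each term is necessary in the worst case. For $C\log n\le h\le n/(C\log n)$ the threshold is exact: the fraction of full-rank regions jumps from $0$ to at least $1-1/n$ as soon as the hidden layer has $n$ parameters. The proof rests on the dimension-by-dimension decomposition of the shattering coefficient.

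**Index Terms:** Shattering coefficient, activation regions, loss landscape, overparameterization.

## 1 Introduction

Training a two-layer network means minimizing the empirical risk in Equation 1, in which $n$ is the sample size, $p$ is the width and the $y_u$ are real targets. The activation $\phi(t)=\max\{t,\alpha t\}$ is the ReLU if $\alpha=0$ and a leaky ReLU if $0<\alpha<1$. The inputs lie in $\mathbb R^h$. We append a coordinate equal to $1$ for the biases, so that $x_u,w_\nu\in\mathbb R^d$ with $d=h+1$. The output weights $v_\nu$ are assumed nonzero.

$$
R_{\rm emp}(f)=\frac1n\sum_{u=1}^n\big(f(x_u)-y_u\big)^2,\qquad f(x)=\sum_{\nu=1}^p v_\nu\,\phi(\langle w_\nu,x\rangle). \tag{1}
$$

A weight vector orthogonal to no example induces a *dichotomy* $\sigma\in\{\pm1\}^n$, given by $\sigma_u=\operatorname{sign}\langle w,x_u\rangle$. An *activation region* is a nonempty open set of weights obtained by fixing the dichotomy of each neuron. On a region, the slope $A_{u\nu}\in\{\alpha,1\}$ of neuron $\nu$ at example $u$ is constant. Up to the factors $v_\nu$, the Jacobian of the outputs with respect to the hidden weights is the matrix $J(A)$ with rows

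$$
(A_{u1}x_u,\dots,A_{up}x_u)\in\mathbb R^{pd},\qquad u\in[n]=\{1,\dots,n\}.
$$

We call the region *regular* if $J(A)$ has rank $n$, and *singular* otherwise. At a critical point the residual vector is orthogonal to the columns of $J(A)$, so every critical point in a regular region has zero error. In a singular region, all output vectors lie in the column space of $J(A)$, which is a proper subspace. Every point of such a region is then a local minimum of positive error for suitable targets, obtained by adding to its outputs a nonzero vector orthogonal to that subspace.

How wide must the network be for most regions to be regular? Two cases were settled by Karhadkar, Murray, Tseran and Montúfar [3]. The first is $h=1$, where the dichotomies can be listed and $p\ge 2n\log(n/\delta)$ makes all but a fraction $\delta$ of the regions regular. The second is $d\ge n$, where every sign vector is a dichotomy and a logarithmic width suffices. For intermediate dimensions their theorem counts all $2^{np}$ sign matrices, realizable or not. When $h\le n/3$, only a fraction $e^{-\Omega(np)}$ of these is realizable, so that theorem says nothing about the actual regions. As they point out, the list of realizable matrices depends on the sample and is hard to catalogue.

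Other results change the question. Soudry and Carmon [4] obtain full rank for $pd\ge n$ by multiplying the slopes by continuous noise. Soudry and Hoffer [5] and Montanari and Zhong [6] assume random inputs, weigh regions by volume, and need $pd$ to exceed $n$ by logarithmic factors. Madden and Thrampoulidis [7] treat smooth activations.

Although the list of dichotomies depends on the sample, their number does not. Suppose the sample is in *general position*, meaning that any $d$ or fewer of the $x_u$ are linearly independent. The number of dichotomies is then the shattering coefficient [2]

$$
\mathcal N_h(n)=2\sum_{i=0}^{h}\binom{n-1}{i}, \tag{2}
$$

and there are $\mathcal N_h(n)^p$ regions. De Mello, Ponti and Ferreira [1] explain Equation 2 by projecting the sample into spaces of increasing dimension, with $2\binom{n-1}{i}$ new dichotomies appearing in dimension $i$. We use this decomposition to describe a uniformly random dichotomy of an arbitrary sample, and from that description we obtain the required width in every dimension.

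Section 2 states the results and proves the upper bound. Section 3 discusses their consequences, Section 4 credits the techniques we borrow, and Section 5 concludes. The appendices contain two elementary estimates and the lower bounds.

## 2 Critical width

A sample is *generic* if it is in general position and, for every matrix $A$ with $n$ rows and entries in $\{\alpha,1\}$, the rank of $J(A)$ is the largest attained by any sample. Repeated columns of $A$ do not affect this rank, so only a proper algebraic set of samples is excluded. We assume $1\le h\le n-1$, since for larger $h$ a region is regular exactly when $A$ has no zero row. Logarithms are natural unless a base is shown.

**Theorem 1.** *Let the sample be generic, let $p\ge n/(h+1)$, and put $\tau=h^2/(n-1)$. The fraction of singular regions is at most*

$$
n\,2^{-p}+4\,(ep)^{604+1200\tau}\,e^{-p\tau/32}. \tag{3}
$$

*Consequently, there is an absolute constant $C_0$ such that this fraction is at most $\delta\in(0,1)$ whenever*

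$$
p\ \ge\ \max\left\{\frac{n}{h+1},\ \ \log_2\frac{2n}{\delta},\ \ C_0\left(1+\frac{n}{h^2}\log\frac n\delta\right)\right\}. \tag{4}
$$

*If $\alpha>0$, the first term of (3) and the second term of (4) can be omitted.*

The first term of (4) is necessary for every sample, because $J(A)$ has only $p(h+1)$ columns. The other two are necessary in the worst case, as Appendix B proves.

**Theorem 2.** *Let $\alpha=0$. For every $n$ and $h$ there is a nonempty open set of samples on which the fraction of regular regions is $o(1)$ as $n\to\infty$, uniformly in $h$, whenever*

$$
p\ <\ \max\left\{\frac{n}{h+1},\ \ \log_2 n-4\log_2\log n,\ \ \frac{n\log n}{5h^2}\right\}.
$$

In the count over all sign matrices in [3], the entries of $A$ are independent. In a uniformly random region only the columns are, each being a uniformly random dichotomy. We replace independence within a column by a weaker property: the labels of a few examples cannot predict the labels of many others. Steps 1 and 2 prove this property, and Steps 3 and 4 show that a singular region would yield such a prediction for many neurons at once.

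### Step 1: Coding dichotomies by dimension

Fix $b\in[n]$. Choose $z_1,\dots,z_h\in\mathbb R^d$ so that these vectors and the examples are together in general position. For $T\subseteq[n]\setminus\{b\}$ with $|T|\le h$, let $w_T$ be the unique solution of the $d$ equations

$$
\langle w,x_b\rangle=1,\qquad \langle w,x_t\rangle=0\ \ (t\in T),\qquad \langle w,z_l\rangle=0\ \ (l>|T|).
$$

By general position, $\langle w_T,x_u\rangle\ne0$ for every $u\notin T$.

**Lemma 1.** *There is a bijection from the pairs $(\varepsilon,T)$, with $\varepsilon=\pm1$ and $T$ as above, to the dichotomies $\sigma$, such that*

$$
\sigma_u=\varepsilon\operatorname{sign}\langle w_T,x_u\rangle\qquad\text{for all }u\notin T.
$$

*Proof.* By the symmetry $\sigma\mapsto-\sigma$, it suffices to treat $\varepsilon=\sigma_b=1$. Consider the affine spaces

$$
E_i=\{w:\ \langle w,x_b\rangle=1,\ \langle w,z_l\rangle=0\text{ for }l>i\},\qquad \dim E_i=i.
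$$

A weight in $E_i$ sees only the projection of the sample along $z_{i+1},\dots,z_h$. Let $i$ be the least index such that some weight in $E_i$ induces $\sigma$. If $i=0$, this weight is $w_\emptyset$, and we assign $T=\emptyset$.

If $i\ge1$, the weights in $E_i$ that induce $\sigma$ form a convex set missing $E_{i-1}$. Hence $\langle w,z_i\rangle$ has a constant sign $\eta$ on it. Minimize the nonnegative function $\eta\langle w,z_i\rangle$ over its closure, the polyhedron

$$
\{w\in E_i:\ \sigma_u\langle w,x_u\rangle\ge0\text{ for all }u\}.
$$

The set of minimizers contains a minimal face, which has the form $\{w\in E_i:\langle w,x_t\rangle=0\text{ for }t\in T\}$ with $b\notin T$. This face contains a nonzero vector, so $|T|\le i$. If $|T|<i$, the vectors $x_b$, $(x_t)_{t\in T}$ and $z_i,\dots,z_h$ would be independent, and the objective could not be constant on the face. Hence $|T|=i$, the face is $\{w_T\}$, and $\sigma$ agrees with $w_T$ outside $T$.

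Expand $z_i$ in the basis $x_b$, $(x_t)_{t\in T}$, $(z_l)_{l>i}$. By general position no coefficient vanishes. On $E_i$ this gives

$$
\langle w,z_i\rangle=c_b+\sum_{t\in T}c_t\langle w,x_t\rangle .
$$

Evaluating at $w_T$ shows that $\eta=\operatorname{sign}c_b$. The functions $\langle w,x_t\rangle$, $t\in T$, are affine coordinates on $E_i$, in which the polyhedron is an orthant near $w_T$. Minimality therefore forces $\sigma_t=\operatorname{sign}(c_bc_t)$ for $t\in T$.

Thus $T$ determines $\sigma$, and the assignment is injective. It is bijective because, by Equation 2, the two sets have the same size. ∎

For four points in the plane, the sizes $|T|=0,1,2$ give the decomposition $2+6+6=14$ illustrated in [1].

By Lemma 1, a uniformly random dichotomy corresponds to a uniform sign $\varepsilon$ and an independent uniform set $T$ of at most $h$ indices. Put $\rho=h/(n-1)$. Appendix A shows that, for every set $D$ and all numbers $a_t\ge0$ with $\sum_{t\ne b}(1-a_t)\ge0$,

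$$
P(D\subseteq T)\le\rho^{|D|},\qquad
\mathbb E\prod_{t\in T}a_t\le\exp\Big(-\frac\rho2\sum_{t\ne b}(1-a_t)\Big). \tag{5}
$$

### Step 2: A random dichotomy cannot be predicted

**Lemma 2.** *Let $B,S\subseteq[n]$ be disjoint sets of sizes $r\ge1$ and $s\ge1$. Put*

$$
\lambda=\rho s,\qquad m=\min\{s,\lceil300(r+\lambda)\rceil\}.
$$

*Let $\sigma$ be a uniform dichotomy, and let $Q$ be an independent uniform $m$-subset of $S$. For every function $F:\{\pm1\}^B\to\{\pm1\}^S$,*

$$
P\big(\sigma_u=F(\sigma_B)_u\text{ for all }u\in Q\big)\le e^{-\lambda/16}.
$$

*Proof.* Call this event a match. Code $\sigma$ by $(\varepsilon,T)$, using an index $b\in B$.

Suppose first that $m=s$. A matching dichotomy is determined by its restriction to $[n]\setminus S$. By (2) and (5), the probability of a match is at most

$$
\frac{\mathcal N_h(n-s)}{\mathcal N_h(n)}=P(T\cap S=\emptyset)\le e^{-\lambda/2}.
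$$

From now on $s>m\ge300(r+\lambda)$. Write

$$
T_0=T\setminus S,\qquad T_1=T\cap S,\qquad g=|T_1|,\qquad \gamma=\lceil8\lambda\rceil+3 .
$$

We claim that

$$
P(\text{match}\mid\varepsilon,T_0,g)\le2^{|T_0\cap B|-g}\qquad\text{whenever }g\le\gamma. \tag{6}
$$

This is trivial for $g=0$. Fix $\varepsilon$, $T_0$ and $1\le g\le\gamma$. Since $\gamma\le8\lambda+4$, we have

$$
m\ge32r+33g. \tag{7}
$$

Choose a uniform $(m-g)$-subset $Q'$ of $Q\setminus T_1$, and put $U=T_1\cup Q'$. The law of $(T_1,Q')$ is invariant under permutations of $S$. Hence, given $U$, the set $T_1$ is a uniform $g$-subset of the $m$-set $U$. Fix $U$ as well. Call $T_1$ *good* if the dichotomy $\sigma$ coded by $(\varepsilon,T_0\cup T_1)$ agrees with $F(\sigma_B)$ on $U\setminus T_1$. A match implies that $T_1$ is good, so it suffices to count good sets.

All the vectors $w_{T_0\cup T_1}$ lie in the $(g+1)$-dimensional space

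$$
L=\{w:\ \langle w,x_t\rangle=0\text{ for }t\in T_0,\ \ \langle w,z_l\rangle=0\text{ for }l>|T_0|+g\}.
$$

A nonzero vector of $L$ is orthogonal to at most $g$ examples outside $T_0$. For $\beta\in\{\pm1\}^B$, define

$$
\Pi_\beta=\Big\{w\in L:\ F(\beta)_u\langle w,x_u\rangle\ge0\text{ for }u\in U,\ \ \sum_{u\in U}F(\beta)_u\langle w,x_u\rangle=1\Big\}.
$$

This set is bounded because $|U|>g$, and at most $g$ of its inequalities are tight at any point. When nonempty, it is therefore a simple $g$-dimensional polytope. On each such polytope, fix a linear height function taking distinct values at the vertices.

If $T_1$ is good and $\beta=\sigma_B$, a positive multiple of $\varepsilon w_T$ is a vertex of $\Pi_\beta$ whose tight inequalities are exactly those in $T_1$. Put $j=\lceil g/2\rceil$. Among the $g$ edges at this vertex, some $j$ all go up or all go down. They span a face, obtained by keeping tight the inequalities in a set $K\subseteq T_1$ of size $g-j$. The vertex is the lowest or the highest point of that face. Thus $T_1$ is determined by $K$, $\beta$ and one bit.

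There are at most $\binom m{g-j}$ choices of $K$. Given $K$, the restriction of $\beta$ to $B\setminus T_0$ is induced by a vector of the space $\{w\in L:\langle w,x_t\rangle=0\text{ for }t\in K\}$, which has dimension $j+1$. Equation 2, applied to the projection of these examples onto that space, leaves at most $2^{|T_0\cap B|}\mathcal N_j(r)$ choices of $\beta$. The fraction of good sets is consequently at most $2^{|T_0\cap B|}$ times

$$
\frac{2\,\mathcal N_j(r)\binom m{g-j}}{\binom mg}
=\frac{2\,\mathcal N_j(r)\binom gj}{\binom{m-g+j}{j}}
\le 2\cdot4^j\,\frac{\binom{r-1+j}{j}}{\binom{m-g+j}{j}}
\le\left(\frac{8(r+g)}{m-g}\right)^{j}.
$$

Here we used $\binom gj\le 2^{g-1}\le4^j/2$, and $\mathcal N_j(r)\le2\binom{r-1+j}{j}$, which follows from Vandermonde's identity. By (7), the last expression is at most $4^{-j}\le2^{-g}$. This proves (6), and hence

$$
P(\text{match})\le\mathbb E\,2^{|T\cap B|-|T\cap S|}+P(g>\gamma).
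$$

Apply (5) with $a_t=2$ on $B\setminus\{b\}$, $a_t=1/2$ on $S$, and $a_t=1$ elsewhere. Since $s/2-(r-1)\ge s/4$, the expectation is at most $e^{-\lambda/8}$. The first inequality in (5) and $\gamma\ge8\lambda+3$ give

$$
P(g>\gamma)\le\frac{\lambda^{\gamma+1}}{(\gamma+1)!}\le\lambda\Big(\frac{e\lambda}{\gamma}\Big)^{\gamma}\le\lambda e^{-\gamma}\le\frac{\lambda}{16}e^{-\lambda/8}.
$$

The total is at most $(1+\lambda/16)e^{-\lambda/8}\le e^{-\lambda/16}$. ∎

### Step 3: A criterion for regularity

For $Z\subseteq[n]$, let $A_Z$ consist of the rows of $A$ indexed by $Z$. Call $Z$ *overloaded* if $|Z|>d\operatorname{rank}A_Z$.

**Lemma 3.** *A region with an overloaded set is singular. For a generic sample, a region with no overloaded set is regular.*

*Proof.* The rows of $J(A)$ indexed by $Z$ lie in the tensor product of the row space of $A_Z$ with $\mathbb R^d$. This gives the first claim.

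For the second we use the Rado–Horn theorem [8], [9]: a finite family of vectors can be partitioned into $d$ linearly independent subfamilies if and only if every subfamily has size at most $d$ times its rank. Partition the rows of $A$ in this way. Take a basis of $\mathbb R^d$ whose vectors have appended coordinate $1$, and place all examples of the $c$-th class at the $c$-th basis vector. For this sample the rows of $J(A)$ are independent, so they are also independent for every generic sample. ∎

### Step 4: Proof of Theorem 1

Choose a region uniformly at random. If $\alpha=0$, each row of $A$ vanishes with probability $2^{-p}$, by the symmetry $\sigma\mapsto-\sigma$. If $\alpha>0$, no row vanishes. This accounts for the first term of (3).

Suppose that no row vanishes and the region is singular. By Lemma 3 there is an inclusion-minimal overloaded set $Z$. Let $r\ge1$ be the rank of $A_Z$. Minimality gives $|Z|=rd+1$. Since $n\le pd$, the number $k=p-r$ satisfies

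$$
k\ge1,\qquad n-|Z|\le kd.
$$

Some set $I$ of $r$ columns is a column basis of $A_Z$. Fix $r$ with $rd<n$ and a set $I$ of $r$ columns. Let $\mathcal E_I$ be the event that $I$ is a column basis of $A_Z$ for some minimal overloaded set $Z$. We bound $P(\mathcal E_I)$.

*Guessing a basis of $Z$.* Reveal the columns in $I$, and call the restriction of a row to $I$ its truncation. If the truncations do not span $\mathbb R^r$, then $\mathcal E_I$ fails and we stop. Otherwise draw $B=\{b_1,\dots,b_r\}$ using fresh randomness. Each index is chosen uniformly among those whose truncation lies outside the span of the truncations already chosen.

Suppose $\mathcal E_I$ holds, and fix a witness $Z$ as a function of $A$. Truncation is injective on the row space of $A_Z$. Suppose $b_1,\dots,b_l\in Z$ with $0\le l<r$. The indices of $Z$ that are ineligible for the next draw form a proper subset of $Z$ of rank $l$, so by minimality there are at most $ld$ of them. Hence at least $(r-l)d$ eligible indices lie in $Z$, and at most $kd$ lie outside it. On $\mathcal E_I$ we obtain

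$$
P(B\subseteq Z\mid A)\ \ge\ \prod_{l=0}^{r-1}\frac{r-l}{r-l+k}=\binom pr^{-1}. \tag{8}
$$

*Building a predictor.* Every truncation has a unique expansion $A_{u,I}=\sum_{b\in B}c_{ub}A_{b,I}$. Put $\psi(+1)=1$ and $\psi(-1)=\alpha$. For $\beta\in\{\pm1\}^B$ and $u\notin B$, define

$$
F(\beta)_u=\begin{cases}+1&\text{if }\sum_{b\in B}c_{ub}\,\psi(\beta_b)=1,\\-1&\text{otherwise.}\end{cases}
$$

Let $\sigma^1,\dots,\sigma^k$ be the dichotomies of the neurons outside $I$. They remain independent and uniform given everything revealed so far. Set

$$
S_0=[n]\setminus B,\qquad S_t=\{u\in S_{t-1}:\ \sigma^t_u=F(\sigma^t_B)_u\}.
$$

If $\mathcal E_I$ holds and $B\subseteq Z$, then for $u\in Z$ the expansion with coefficients $c_{ub}$ holds for the full rows. In that case $Z\setminus B\subseteq S_k$. Put $s=|Z|-r=rh+1$. By (8),

$$
P(\mathcal E_I)\le\binom pr\,P\big(B\text{ is drawn and }|S_k|\ge s\big). \tag{9}
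$$

*Testing the predictor.* Take $\lambda$ and $m$ from Lemma 2 for these values of $r$ and $s$, and define

$$
Y_t=\binom{|S_t|}{m}\,\mathbf 1\{|S_t|\ge s\}.
$$

When $|S_{t-1}|\ge s$, a uniform $m$-subset of $S_{t-1}$ can be drawn inside a uniform $s$-subset. Applying Lemma 2 to each $s$-subset shows that the conditional expectation of $Y_t$, given the past, is at most $e^{-\lambda/16}Y_{t-1}$. When $|S_{t-1}|<s$, both variables vanish. Markov's inequality now gives, conditionally on $B$ and the columns in $I$,

$$
P(|S_k|\ge s)\le e^{-k\lambda/16}\,\binom{n-r}{m}\Big/\binom sm . \tag{10}
$$

*Summing the bounds.* Let $q=\min\{r,k\}$. We have $n-r\le s+kd$ and $rd/2\le s\le rd$. The factors $1+kd/(s-i)$ increase with $i$, so

$$
\frac{\binom{n-r}{m}}{\binom sm}
\le\prod_{i=0}^{m-1}\Big(1+\frac{kd}{s-i}\Big)
\le\binom{s+kd}{s}^{m/s}
\le\binom{pd}{qd}^{m/s}
\le(ep)^{2qm/r}.
$$

Since $\tau=\rho h$, we have $r\tau\le\lambda\le2r\tau$. Together with $m\le301r+300\lambda$ and $rk\ge qp/2$, this gives

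$$
2m/r\le602+1200\tau,\qquad k\lambda\ge qp\tau/2 .
$$

There are $\binom pr\le p^q$ sets $I$ of size $r$. Combining (9) and (10),

$$
\sum_{|I|=r}P(\mathcal E_I)\le\zeta^{\,q},\qquad \zeta=(ep)^{604+1200\tau}e^{-p\tau/32}.
$$

Each $q\ge1$ arises from at most two values of $r$. If $\zeta\le1/2$, the sum over $r$ is at most $4\zeta$. If $\zeta>1/2$, the bound $4\zeta$ on a probability is trivial. This proves (3).

Finally, assume (4) with $C_0$ large. The first term of (3) is at most $\delta/2$. Since $p\ge C_0$, we have $1200\log(ep)\le p/64$. Put $\xi=p\tau$, so that $\xi\ge C_0\log(n/\delta)$ and $p\le\xi n$. The second term of (3) is at most

$$
4(e\xi n)^{604}e^{-\xi/64}\le\tfrac12\,n^{604}e^{-\xi/128}\le\delta/2 .\qquad\blacksquare
$$

## 3 Discussion

Take $\delta=1/n$, and let $C$ be a sufficiently large absolute constant. If $C\log n\le h\le n/(C\log n)$, the first term of (4) is the largest. For every generic sample we then have

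$$
\text{fraction of regular regions}\ \begin{cases}=0&\text{if }p(h+1)<n,\\[2pt]\ge1-1/n&\text{if }p(h+1)\ge n.\end{cases}
$$

The transition takes place with the addition of a single neuron, and it needs no assumption on the distribution or the separation of the examples. For instance, with $n=(h+1)^2$ and $h$ large, every region is singular at width $h$ and almost every region is regular at width $h+1$.

For the ReLU, define the *critical width* as the least $p$ at which every generic sample has at least half of its regions regular. For large $n$, Theorems 1 and 2 determine it as follows.

| Input dimension | Critical width |
|---|---|
| $1\le h\le C\log n$ | $\Theta(n\log n/h^2)$ |
| $C\log n\le h\le n/(C\log n)$ | exactly $\lceil n/(h+1)\rceil$ |
| $n/(C\log n)\le h\le n-1$ | $(1+o(1))\max\{n/(h+1),\ \log_2 n\}$ |

The three terms correspond to three obstructions: $h+2$ examples that no neuron separates, a shortage of parameters, and an example that activates no neuron. For $h=1$, the table shows that the order $n\log n$ obtained in [3] cannot be improved.

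For the leaky ReLU the third obstruction disappears. If $h\ge C\log n$ and $p\ge C$, the condition $pd\ge n$ of Soudry and Carmon [4] suffices without any noise, in all but a fraction $1/n$ of the regions.

The proof of Theorem 1 applies unchanged to networks without biases on $\mathbb R^d$, $d\ge2$, with $h=d-1$. The squared error is also inessential. For any loss that is convex and differentiable in the output, full rank forces the derivative of each example's loss to vanish at a critical point, which is then a global minimum.

The results have three limitations. They count regions rather than weigh them by volume. They concern the open regions, so they neither cover nondifferentiable points on the boundaries nor assert that a regular region contains a critical point. Lastly, the constants in (3) are large and have not been optimized, so the exact threshold is established only for large $n$.

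## 4 Acknowledgments

The problem and the reduction of the generic rank to a property of $A$ come from [3]. Lemma 3 is a standard use of matroid union, as in [10]. Equation 2 is Cover's [2], and we follow its dimension-by-dimension reading in [1]. Assigning a cell to an extreme vertex, as in Lemma 1, is classical [11] and has been used for sample compression [12]. Lemma 2 combines the random sampling argument of Clarkson and Shor [13], Seidel's charging of a vertex to a face of half the dimension [14], and Long's use of the number of dichotomies to limit the outputs of a learner [15].

## 5 Conclusions

We determined, in every input dimension, the width at which most activation regions of a two-layer ReLU network have a full-rank Jacobian. Except for dimensions at most logarithmic in $n$ or within a logarithmic factor of $n$, this width equals the parameter-counting bound for every generic sample. Splitting the shattering coefficient by dimension made it possible to prove this without knowing which dichotomies the sample admits.

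## Appendix A: Proof of the estimates for random subsets

Put $N=n-1$. Given $|T|=i\le h$, the set $T$ is a uniform $i$-subset of an $N$-set. It contains $D$ with probability at most $(i/N)^{|D|}\le\rho^{|D|}$, which is the first inequality in (5).

Let $\bar a\le1$ be the mean of the $a_t$. By Maclaurin's inequality, the conditional expectation of $\prod_{t\in T}a_t$ given $|T|=i$ is at most $\bar a^{\,i}$. The ratio $\binom Ni/\binom hi$ is nondecreasing for $0\le i\le h$, so $|T|$ stochastically dominates a $\mathrm{Binomial}(h,1/2)$ variable. Hence

$$
\mathbb E\prod_{t\in T}a_t\le\Big(\frac{1+\bar a}{2}\Big)^h\le e^{-h(1-\bar a)/2},
$$

which is the second inequality. ∎

## Appendix B: Proof of the lower bounds for the width

Take the inputs $(u,u^2,\dots,u^h)$ for $u\in[n]$. They are in general position, and their dichotomies are the sign sequences with at most $h$ changes. Every sufficiently close sample has the same dichotomies, because each persists under perturbation and Equation 2 fixes their number. These samples form the open set of Theorem 2.

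In a uniform dichotomy, the set of changes is uniform among the subsets of size at most $h$ of the $N=n-1$ gaps between consecutive examples. If $p<n/d$, every region is singular, so we assume $p\ge n/d$.

**Examples that no neuron separates.** Suppose $p<n\log n/(5h^2)$, which forces $h<\log n$. Form $M=\lfloor n/(d+1)\rfloor$ disjoint blocks of $d+1$ consecutive examples. If no neuron changes sign within a block, its rows in $A$ coincide and the block is overloaded.

Enlarge each set of changes at random to a uniform $h$-subset of the gaps. This can only destroy such blocks. For large $n$, the $d$ gaps within a given block are missed by all $p$ enlarged sets with probability

$$
\kappa=\prod_{i=0}^{h-1}\Big(1-\frac d{N-i}\Big)^p\ \ge\ e^{-2pdh/n}\ \ge\ n^{-4/5}.
$$

Two given blocks are both missed with probability $\prod_{i<h}\big(1-\frac{2d}{N-i}\big)^p\le\kappa^2$. By Chebyshev's inequality, the region is regular with probability at most $1/(M\kappa)=o(1)$.

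**An example that activates no neuron.** Suppose $p<\log_2n-4\log_2\log n$. Then $d>n/\log_2 n$, so $\theta=\min\{\rho,1/2\}\ge1/(2\log_2n)$. For $1\le l\le n/2$, counting sets of changes by the parity of their intersection with $l$ given gaps yields

$$
\mathbb E\,\sigma_u\sigma_{u+l}
=\frac{\sum_{i\le h}[z^i]\,(1-z)^l(1+z)^{N-l}}{\sum_{i\le h}\binom Ni}
=\frac{[z^h]\,(1-z^2)^{l-1}(1+z)^{n-2l}}{\sum_{i\le h}\binom Ni},
$$

where $[z^i]$ extracts the coefficient of $z^i$.

Put $t=\theta/(1-\theta)$, so that $(1+t^2)/(1+t)^2\le1-\theta$. By Cauchy's estimate on $|z|=t$, the numerator has absolute value at most $t^{-h}(1+t)^N(1-\theta)^{l-1}$.

The denominator is at least $t^{-h}(1+t)^N/n$. If $\rho\le1/2$, this holds because $h$ is a mode of $\mathrm{Binomial}(N,\theta)$. If $\rho>1/2$, then $t=1$ and the denominator is at least $2^{N-1}$. Therefore

$$
|\mathbb E\,\sigma_u\sigma_{u+l}|\le n\,e^{-\theta(l-1)}.
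$$

Choose $M=\Theta(n/\log^3n)$ examples in the first half of the sample, spaced at least $1+\log^3n$ apart. Their pairwise correlations are $o(1/n)$. Each has a zero row in $A$ with probability $2^{-p}$, and any two have zero rows with probability

$$
\Big(\frac{1+o(1/n)}{4}\Big)^p=(1+o(1))\,4^{-p}.
$$

Since $M2^{-p}=\Omega(\log n)$, Chebyshev's inequality shows that $A$ has a zero row with probability $1-o(1)$. The region is then singular, which proves Theorem 2. ∎
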